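# Parallel Composition for Overlapping Groups in Private Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private regression on data with $K$ arbitrarily overlapping groups. Disjoint groups can each be given the entire privacy budget. For overlapping groups, the usual remedy is to divide the budget among them. We show that this division is unnecessary. For linear and logistic regression in $d$ dimensions, we give a two-stage $\rho$-zCDP algorithm that outputs one piecewise linear predictor. On every group $k$, its average loss exceeds that of the group's own best linear model by
$$O\left(\frac{\sqrt d+\log K}{n_k\sqrt\rho}\right),$$
where $n_k$ is the size of the group. We prove a matching lower bound. For all convex Lipschitz losses, we obtain the optimal single-group sample complexity on all groups at once, up to logarithmic factors. These algorithms take time exponential in $K$. For linear and logistic regression we also give a polynomial-time $(\epsilon,\delta)$-private algorithm with excess loss $\tilde O((d+\log K)/(\epsilon n_k))$.

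## 1 Introduction

Models trained under differential privacy (DP) (Dwork et al., 2006) can lose much more accuracy on small groups than on large ones (Bagdasaryan et al., 2019). Alabi & Wiggins (2023) respond by tailoring the privacy budget. Their first stage estimates the standard error of each group, and their second stage divides the budget accordingly. They note that disjoint groups would need no division, by parallel composition, and they divide because groups can overlap.

Any division leaves some group with at most a $1/K$ share, which multiplies its noise by $\sqrt K$ or more. With intersectional groups, $K$ can be very large. We therefore ask: *can every one of many overlapping groups get the accuracy it would have if the entire budget were spent on it alone?*

We show that it can, at an additive cost of order $\log K$. The idea is to *divide the population and keep the budget whole*.

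The first stage privately orders the groups. Each individual is assigned to the first group that contains them, which cuts the population into disjoint cells. The second stage fits one private model in each cell, by parallel composition.

The difficulty is that a group may be scattered over many cells. Each cell's model has excess total loss of order $\sqrt{d/\rho}$, and these errors could add up. We avoid this by scoring each ordering with a potential that already accounts for the randomness of the second stage. The loss of a group, noise included, is then controlled by the drop in potential when that group is moved to the front. The exponential mechanism makes all these drops small, even when its sample is far from the best ordering.

One might object that the predictor is piecewise linear and reads group membership at prediction time. Some such freedom is needed even without privacy, since no single coefficient vector suits two groups with opposite slopes. In return, we compete with a different model on each group. Every individual has the same privacy guarantee, and it covers their group memberships.

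The closest earlier work is on multi-group learning. Tosh & Hsu (2022) and Globus-Harris et al. (2022) build decision lists by repeatedly prepending a group, and our move-to-front comparison is their step. Zhang et al. (2026) make that procedure private in order to improve generalization. For finite classes, their excess risk on a group of mass $p$ is $\tilde O(n^{-2/5}/p)$, so a group of fixed size fares worse as the dataset grows. Ghazi et al. (2025) release synthetic data over a finite domain with relative error $\zeta$ and additive error proportional to $1/\zeta$. For average losses this gives a rate of $n_k^{-1/2}$ at best.

**Our contributions are the following:**

- A parallel composition theorem for overlapping groups, valid for every private learner of Gibbs form (Theorem 4.1).
- The minimax excess total loss for linear and logistic regression, $\Theta((\sqrt d+\log K)/\sqrt\rho)$ (Theorems 4.4 and 5.1).
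- Nearly optimal prediction error on all groups at once, for all convex Lipschitz losses (Theorem 4.5).
- A polynomial-time algorithm that keeps the $1/n_k$ rate and the logarithmic dependence on $K$, and loses a factor $\sqrt d$ and logarithms (Theorem 6.1).

## 2 Background and Problem Formulation

This section fixes notation and the classes of losses we use.

**Setup.** A record is $z=(u,y)$. The input $u\in\mathcal U$ holds the features and attributes, and $y$ is the label. The groups are publicly specified sets $G_1,\dots,G_K\subseteq\mathcal U$. We assume that they cover $\mathcal U$, adding $\mathcal U$ as a group if necessary.

A dataset $Z$ has at most $n$ records, where $n$ is public. We write $Z[A]$ for the records with input in $A$, and put $Z_k=Z[G_k]$ and $n_k=|Z_k|$. For a failure probability $\beta\in(0,1)$, let
$$\Gamma=\log(4K/\beta).$$
The letter $C$ denotes universal constants.

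**Definition 2.1** (zCDP (Bun & Steinke, 2016))**.** *Two datasets are neighbors if one is obtained from the other by adding a record. An algorithm $\mathcal M$ is $\rho$-zCDP if the Rényi divergences satisfy $D_\gamma(\mathcal M(Z)\|\mathcal M(Z'))\le\rho\gamma$ for all neighbors $Z,Z'$ and all $\gamma>1$.*

We use three facts from Bun & Steinke (2016). Budgets add under adaptive composition. An $\eta$-DP algorithm is $\eta^2/2$-zCDP. At distance $r$, the guarantee becomes $r^2\rho$. In particular, our results hold for replacement of a record after a change of constants.

**Losses.** A loss $\ell(\theta;z)$ takes values in $[0,1]$. Let $B$ be the closed unit ball of $\mathbb R^d$.

- A *convex loss* is convex and 1-Lipschitz in $\theta\in B$.
- A *regression loss* has the form $\ell(\theta;z)=c(\langle\theta,x\rangle,y)$ with features $x=x(u)\in B$. Here $c(\cdot,y)$ is twice continuously differentiable on $[-1,1]$, with $|c'|\le1$ and $1/6\le c''\le1$.

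Examples of regression losses are the squared loss $(p-y)^2/4$ with $|y|\le1$, and the logistic loss $\log(1+e^{-yp})-\log(1+e^{-1})$ with $y=\pm1$.

**Fairness Definition.** A predictor $f$ assigns a parameter $f(u)$ to each input. For a collection $S$ of records, let
$$L(\theta;S)=\sum_{z\in S}\ell(\theta;z),\qquad L(f;S)=\sum_{z=(u,y)\in S}\ell(f(u);z).$$

**Definition 2.2** (Group excess loss)**.** *$\mathcal E_k(f)=L(f;Z_k)-\min_{\theta\in B} L(\theta;Z_k)$.*

This is a total, so the excess in average loss is $\mathcal E_k(f)/n_k$. If any $\theta\in B$ satisfies a list of bounded group loss constraints (Agarwal et al., 2019), then $f$ satisfies them with slack $\mathcal E_k(f)/n_k$. The algorithm need not know the constraints.

## 3 Dividing Overlapping Groups into Cells

An ordering $\pi$ of the groups defines the cells
$$C_j(\pi)=G_j\setminus\bigcup_{i\text{ before }j}G_i,$$
which partition $\mathcal U$. Let $\pi^k$ be $\pi$ with group $k$ moved to the front. Then
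$$C_k(\pi^k)=G_k,\qquad C_j(\pi^k)=C_j(\pi)\setminus G_k\quad(j\ne k).\tag{1}$$

There are $K!$ orderings, so the usual analysis of the exponential mechanism (McSherry & Talwar, 2007) gives an error proportional to $K\log K$. We need only a local guarantee, which is much cheaper.

**Lemma 3.1.** *Let $H$ be any real function on orderings, and draw $\pi$ with probability $Q(\pi)\propto e^{-\eta H(\pi)}$. With probability at least $1-\beta/2$, we have $H(\pi)-H(\pi^k)\le2\Gamma/\eta$ for all $k$.*

*Proof.* If the inequality fails for $\pi$ and $k$, then $Q(\pi)\le e^{-2\Gamma}Q(\pi^k)$. The map $\pi\mapsto\pi^k$ is $K$-to-one, so such orderings have total probability at most $Ke^{-2\Gamma}$. Summing over $k$ gives $K^2e^{-2\Gamma}\le\beta/2$. $\square$

## 4 Group-aware DP Regression without Budget Splitting

We first prove a general composition theorem. We then sharpen it for regression and extend it to prediction error.

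### 4.1 Parallel Composition for Gibbs Learners

A *Gibbs learner* is specified by a prior probability measure $\nu$ on an arbitrary parameter space and a number $\lambda>0$. On input $S$, it draws $\theta$ with probability proportional to $e^{-\lambda L(\theta;S)}\,\nu(d\theta)$. Its *free energy* is
$$\Phi(S)=-\frac1\lambda\log\int e^{-\lambda L(\theta;S)}\,\nu(d\theta).$$
Since $\mathbb E\,e^{\lambda L(\theta;S)}=e^{\lambda\Phi(S)}$, its loss is at most $\Phi(S)+\Gamma/\lambda$ with probability at least $1-e^{-\Gamma}$. This is the guarantee a group would get by running the learner alone.

---

**Algorithm 1** Two-Stage Learning on Overlapping Groups

**Input:** $Z$, a Gibbs learner, $\eta>0$.

1. *Stage 1.* Draw $\pi$ with probability proportional to $e^{-\eta H(\pi)}$, where $H(\pi)=\sum_j\Phi(Z[C_j(\pi)])$.
2. *Stage 2.* Independently for each $j$, run the learner on $Z[C_j(\pi)]$ to obtain $\theta_j$.
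3. **Return** $(\pi,\theta_1,\dots,\theta_K)$. The predictor is $f(u)=\theta_j$ for $u\in C_j(\pi)$.

---

**Theorem 4.1.** *Let the loss take values in $[0,1]$, and suppose that the Gibbs learner is $\mu$-zCDP. Then Algorithm 1 is $(\tau+\mu)$-zCDP, where $\tau=\eta^2/2$. With probability at least $1-\beta$,*
$$L(f;Z_k)\le\Phi(Z_k)+\frac\Gamma\lambda+\frac{2\Gamma}\eta\qquad\text{for all }k.$$

*Proof.* In every ordering, an added record joins exactly one cell and raises its free energy by an amount in $[0,1]$. Hence Stage 1 is $\eta$-DP. Given $\pi$, the record affects only one of the independent runs, so Stage 2 is $\mu$-zCDP. Composition gives the privacy claim.

For accuracy, fix $k$ and write $S_j=Z[C_j(\pi)]$ and $T_j=S_j[G_k]$. By the definition of the learner,
$$\mathbb E\big[e^{\lambda L(\theta_j;T_j)}\mid\pi\big]=\frac{\int e^{-\lambda L(\theta;S_j\setminus T_j)}\,d\nu}{\int e^{-\lambda L(\theta;S_j)}\,d\nu}=e^{\lambda(\Phi(S_j)-\Phi(S_j\setminus T_j))}.$$
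We have $S_k=T_k$ and $\Phi(\emptyset)=0$. So (1) gives $H(\pi^k)=\Phi(Z_k)+\sum_j\Phi(S_j\setminus T_j)$. Multiplying over the independent cells, we obtain the identity
$$\mathbb E\big[e^{\lambda L(f;Z_k)}\mid\pi\big]=e^{\lambda(\Phi(Z_k)+H(\pi)-H(\pi^k))}.\tag{2}$$
By Markov's inequality, with probability at least $1-Ke^{-\Gamma}$, every $k$ satisfies
$$L(f;Z_k)\le\Phi(Z_k)+H(\pi)-H(\pi^k)+\Gamma/\lambda.$$
Lemma 3.1 completes the proof. $\square$

The parameter $\lambda$ may be far larger than $\eta$. This is what allows a $\sqrt d$ rate, which pure DP cannot achieve even for one group (Bassily et al., 2014).

**Corollary 4.2.** *For every convex loss and all $\tau,\mu>0$, there is a $(\tau+\mu)$-zCDP algorithm such that, with probability at least $1-\beta$,*
$$\max_k\mathcal E_k(f)\le1+\sqrt{\frac{d\log(2n)+\Gamma}{\mu}}+\Gamma\sqrt{\frac2\tau}.$$

*Proof.* We use Theorem 4.1 of Gopi et al. (2022). Suppose $F,F'$ are $m$-strongly convex on a convex set and $F-F'$ is $g$-Lipschitz. Then the distributions proportional to $e^{-F}$ and $e^{-F'}$ are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(g/\sqrt m,1)$. In particular, their $\gamma$-Rényi divergence is at most $\gamma g^2/(2m)$.

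Take $\nu\propto e^{-\lambda\kappa\|\theta\|^2/2}$ on $B$, with $\lambda=2\mu\kappa$. The cited theorem, with $m=\lambda\kappa$ and $g=\lambda$, shows that the learner is $\mu$-zCDP.

Let $\theta^*$ minimize $L(\cdot;S)$ and let $t\in(0,1)$. The ball $(1-t)\theta^*+tB$ has $\nu$-measure at least $t^de^{-\lambda\kappa/2}$, and its points are within $2t$ of $\theta^*$. Hence
$$\Phi(S)\le L(\theta^*;S)+2t|S|+\frac\kappa2+\frac{d\log(1/t)}\lambda.\tag{3}$$
Apply Theorem 4.1 with $t=1/(2n)$ and $\kappa=\sqrt{(d\log(2n)+\Gamma)/\mu}$. $\square$

**How should the two stages share the budget?** Alabi & Wiggins (2023) leave this question open for their scheme. For ours, the bound is minimized at
$$\frac\tau\mu=\left(\frac{2\Gamma^2}{d\log(2n)+\Gamma}\right)^{1/3}.$$
When $\Gamma=o(\sqrt d)$, the first stage needs a vanishing share.

### 4.2 The Optimal Rate for Linear and Logistic Regression

To remove the factor $\sqrt{\log(2n)}$, we fit the cells by objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012). We draw the noise first and let both stages use it.

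---

**Algorithm 2** Two-Stage Regression with Shared Noise

**Input:** $Z$, $s\in(0,1]$, $\eta\in(0,s]$, $\kappa\ge1/s$.

1. Draw independent secret vectors $b_1,\dots,b_K\sim\mathcal N(0,s^{-2}I_d)$.
2. Let $r_j(\theta)=\kappa\big(1-\sqrt{1-\|\theta\|^2}\big)+\langle b_j,\theta\rangle$ and $\Phi_j(S)=\min_{\theta\in B}\{L(\theta;S)+r_j(\theta)\}$.
3. *Stage 1.* Draw $\pi$ with probability proportional to $e^{-\eta H(\pi)}$, where $H(\pi)=\sum_j\Phi_j(Z[C_j(\pi)])$.
4. *Stage 2.* Let $\theta_j$ attain the minimum in $\Phi_j(Z[C_j(\pi)])$.
5. **Return** $(\pi,\theta_1,\dots,\theta_K)$, with $f$ defined as before.

---

The stages share their noise, so composition does not apply. Appendix A proves privacy by analyzing the joint density.

**Lemma 4.3.** *For every regression loss, Algorithm 2 is $C_0s^2$-zCDP, where $C_0\ge1$ is a universal constant.*

**Theorem 4.4.** *Let $\rho\in(0,1]$, and take $s=\eta=1/\kappa=\sqrt{\rho/C_0}$. For every regression loss, Algorithm 2 is $\rho$-zCDP. For every $\beta$, with probability at least $1-\beta$,*
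$$\max_k\mathcal E_k(f)\le C\,\frac{\sqrt d+\log(4K/\beta)}{\sqrt\rho}.$$

*Proof.* Privacy is Lemma 4.3. Fix $k$, define $S_j$ and $T_j$ as before, and let $\theta^*$ minimize $L(\cdot;Z_k)$. We bound $H(\pi^k)$ by using $\theta^*$ in cell $k$ and keeping $\theta_j$ in every other cell:
$$H(\pi^k)\le L(\theta^*;Z_k)+r_k(\theta^*)+\sum_{j\ne k}\big(\Phi_j(S_j)-L(\theta_j;T_j)\big).$$
Since $\Phi_k(S_k)=L(\theta_k;T_k)+r_k(\theta_k)$, this rearranges to
$$\mathcal E_k(f)\le H(\pi)-H(\pi^k)+r_k(\theta^*)-r_k(\theta_k).$$
The noise of all other cells has canceled, and $r_k(\theta^*)-r_k(\theta_k)\le\kappa+2\|b_k\|$.

By Gaussian concentration, $\max_k\|b_k\|\le(\sqrt d+\sqrt{2\Gamma})/s$ with probability at least $1-Ke^{-\Gamma}$. Apply Lemma 3.1 conditionally on the noise. For any admissible parameters, we get
$$\max_k\mathcal E_k(f)\le\frac{2\Gamma}\eta+\kappa+\frac{2(\sqrt d+\sqrt{2\Gamma})}s\tag{4}$$
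with probability at least $1-\beta$. Substituting the stated parameters gives the theorem. $\square$

**Running Time.** A cell depends only on the set of earlier groups. For $I\subsetneq[K]$, define
$$W(I)=\sum_{j\notin I}\exp\Big(-\eta\,\Phi_j\big(Z[G_j\setminus\textstyle\bigcup_{i\in I}G_i]\big)\Big)\,W(I\cup\{j\}),\qquad W([K])=1.$$
Choosing each next group in proportion to its summand samples $\pi$ exactly. Algorithm 2 thus needs $K2^{K-1}$ convex minimizations.

### 4.3 Prediction Error

Suppose now that $Z$ consists of $n$ independent draws from a distribution $P$. Let $R_k(f)=\mathbb E[\ell(f(u);z)\mid u\in G_k]$.

**Theorem 4.5.** *For every convex loss, $\alpha\in(0,1/2)$, $\beta\in(0,1)$ and $\rho\in(0,1]$, there is a $\rho$-zCDP algorithm with the following property. With probability at least $1-\beta$, we have $R_k(f)\le\min_{\theta\in B}R_k(\theta)+\alpha$ for every group with*
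$$nP(G_k)\ge C\left(\frac{\Gamma\log(\Gamma/\alpha)}{\alpha^2}+\frac{\sqrt{d\log(1/\alpha)}+\Gamma}{\alpha\sqrt\rho}\right).$$
*For regression losses, $d\log(1/\alpha)$ can be replaced by $d$.*

The proof is in Appendix B. Up to logarithms, this is the number of samples needed for private stochastic convex optimization on a single distribution (Bassily et al., 2019). The number of its own samples that a group needs does not depend on how rare it is.

## 5 Lower Bounds

We now ask: *are both terms in Theorem 4.4 necessary?* They are, even if only the labels are private and the algorithm may output any real-valued function of the input. The proof hides independent signs in blocks of records, as in Assouad's method.

**Theorem 5.1.** *Let $d\ge1$, $K\ge2$, $\rho\in(0,1]$ and $n\ge(2d^{3/2}+\log_2K)/\sqrt\rho$. For the squared loss, there is a system of $K$ groups with the following property. Every algorithm that is $\rho$-zCDP with respect to changing one label has, on some dataset,*
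$$\mathbb E\max_k\mathcal E_k\ge\frac{\sqrt d+\log K}{C\sqrt\rho}.$$

*Proof.* Let $r=\lfloor\rho^{-1/2}\rfloor\ge1/(2\sqrt\rho)$. Suppose the dataset is determined by independent uniform signs $\sigma_i$, each of which is the label of $r$ records with a common input. Flipping one sign changes the output distribution by at most $\rho r^2\le1$ in KL divergence, and so by at most $1/\sqrt2$ in total variation. The prediction $p_i$ at that input therefore satisfies
$$\Pr[p_i\sigma_i\le0]\ge\tfrac12\big(1-1/\sqrt2\big)>\tfrac17.\tag{5}$$
We give one construction for each term, repeating groups if there are fewer than $K$.

*The term $\sqrt d$.* Let $h=\lceil\sqrt d\rceil$, and use a single group containing everyone. For each $i\in[d]$, take $hr$ records with a common input whose feature vector is $e_i$. Give $r$ of them the label $\sigma_i$ and the rest the label $0$.

The best model is $\theta^*=\sigma/h\in B$, and the excess loss is $\sum_ihr(p_i-\sigma_i/h)^2/4$. By (5), its expectation is at least $dr/(28h)\ge r\sqrt d/56$.

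*The term $\log K$.* Take $m=\lfloor\log_2K\rfloor$ inputs, all with feature vector $e_1$, and let the groups be all nonempty sets of inputs. Input $i$ has $r$ records with label $\sigma_i$.

By (5), the expected total loss is at least $mr/28$. The sets $\{i:\sigma_i=1\}$ and $\{i:\sigma_i=-1\}$ partition the inputs, and they are fitted exactly by $e_1$ and $-e_1$. So one of them is a group whose excess loss is at least half the total loss. Hence $\mathbb E\max_k\mathcal E_k\ge mr/56$.

Both datasets have at most $n$ records. Use the construction with the larger bound, and fix signs that attain at least the average. $\square$

Integrating the tail bound in Theorem 4.4 gives a matching upper bound in expectation.

## 6 A Polynomial-Time Algorithm

Our efficient algorithm improves the predictor one group at a time. There may be order $n$ updates, so ordinary composition is too expensive.

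Instead, we move only halfway toward each new model. By strong convexity, the loss then falls by a constant times the sum of the squared changes in the predictions. The privacy cost to an individual is also governed by the squared change in their own prediction. The average cost therefore stays bounded over all the updates. Inputs whose cost grows too large are set aside for the next phase, and they hold at most half the records.

Set
$$J=\lfloor\log_2n\rfloor+1,\quad\gamma=1+\frac{\log(e/\delta)}\epsilon,\quad\eta=\frac1{10\gamma\sqrt J},\quad\beta'=\frac\beta{2J(n+1)},\quad\Delta=2+\frac{\log(K/\beta')}\eta.$$

---

**Algorithm 3** Private Regression by Midpoint Updates

1. Set $f\equiv0$ and $U=\mathcal U$.
2. **For** each of $J$ phases, set $q\equiv0$ and repeat the following at most $n+1$ times.
   - Let $V=\{u\in U:q(u)<24\}$ and $A(k,\theta)=L(f;Z_k[V])-L(\theta;Z_k[V])$.
   - Draw either *stop*, with weight $e^{\eta\Delta}$, or a pair $(k,\theta)$, with weight $e^{\eta A(k,\theta)}d\theta$. Here $d\theta$ is the uniform probability measure on $B$.
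   - On *stop*, leave the inner loop.
   - Otherwise, for all $u\in G_k\cap V$, add $\langle\theta-f(u),x(u)\rangle^2/4$ to $q(u)$, and then replace $f(u)$ by $(f(u)+\theta)/2$.

   At the end of the phase, replace $U$ by $U\setminus V$.
3. **Return** the sequence of draws. To evaluate $f(u)$, replay this sequence at $u$.

---

**Theorem 6.1.** *Let $\epsilon,\delta,\beta\in(0,1)$. For every regression loss, Algorithm 3 is $(\epsilon,\delta)$-DP. With probability at least $1-\beta$,*
$$\max_k\mathcal E_k(f)\le\frac{C\,\big(d\log(2n)+\Gamma\big)\log^{3/2}(2n)\,\log(e/\delta)}{\epsilon}.$$
*These guarantees can be achieved in time polynomial in $n,d,K$ and $\log(1/(\delta\beta))$, counting real arithmetic, loss evaluations and membership tests at unit cost.*

The proof is in Appendix C.

## 7 Additional Related Work

**Privacy and Group Accuracy.** Parallel composition for disjoint data is due to McSherry (2009). Zhou & Bassily (2024) and Cairney-Leeming et al. (2026) study private minimization of the largest group loss with a single model. That objective does not compare each group with its own optimum.

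**Multi-Group Learning.** Dwork et al. (2018) train separate models for disjoint groups. Blum & Lykouris (2020) and Rothblum & Yona (2021) formulate the per-group benchmark for overlapping groups. Okoroafor (2026) gives a non-private, oracle-efficient learner with nearly optimal sample complexity for VC classes.

**Techniques.** Releasing an ordering as an implicit assignment of individuals to sets goes back to private set cover (Gupta et al., 2010). The free energy of the exponential mechanism appears in the truthful mechanisms of Huang & Kannan (2012). Redberg et al. (2023) give Rényi bounds for objective perturbation on a single dataset.

Algorithm 3 borrows its shrinking phases from Ghazi et al. (2025). Its accounting is in the spirit of individual privacy charging (Kaplan et al., 2021; Feldman & Zrnic, 2021). Fractional updates appear in Zhang et al. (2026), where they do not improve the bounds.

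## 8 Conclusion

Overlapping groups need not compete for a privacy budget. In linear and logistic regression, overlap adds a term of order $\log K$ to the $\sqrt d$ cost of privacy for one group, and this is optimal in the worst case.

Two questions remain open. We do not know whether the rate $\sqrt d+\log K$ can be attained in time polynomial in $K$. We also do not know whether Theorem 4.1 extends from Gibbs learners to arbitrary private learners.

## A Privacy of Algorithm 2

*Proof of Lemma 4.3.*

**The joint density.** For a fixed ordering $\pi$, let
$$F_j(\theta)=L(\theta;Z[C_j(\pi)])+\kappa\big(1-\sqrt{1-\|\theta\|^2}\big).$$
In the open ball, $\nabla^2F_j\succeq\kappa I$. At the boundary, the inward derivative of $F_j$ is $-\infty$, so the minimizer of $F_j+\langle b_j,\cdot\rangle$ is interior. Thus $-\nabla F_j$ is a diffeomorphism from the open ball onto $\mathbb R^d$.

Let $\varphi$ be the density of $\mathcal N(0,s^{-2}I)$, and let $Q_Z(\pi\mid b)$ be the distribution in Stage 1. The output has the positive density
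$$p_Z(\pi,\theta)=Q_Z(\pi\mid b)\prod_j\varphi(b_j)\det\nabla^2F_j(\theta_j),\qquad b_j=-\nabla F_j(\theta_j).$$

**The density ratio.** Let $Z'$ be $Z$ with an added record that has features $x$. Fix $(\pi,\theta)$, and let $j$ be the cell containing that record. The noise $b'$ that produces this output on $Z'$ equals $b$, except that $b_j'=b_j-c'x$ with $|c'|\le1$. Let $v$ be a unit vector with $x=\|x\|v$. We compare the three kinds of factors.

- Passing from $(Z,b)$ to $(Z',b')$ changes $H$ at every ordering by an amount in $[-1,2]$. So $\log Q$ changes by at most $3\eta\le3s$.
- The $j$th Hessian gains $c''xx^\top$. So its log-determinant changes by at most $\log(1+1/\kappa)\le s$.
- The term $\log\varphi(b_j)$ changes by at most $s^2|\langle b_j,v\rangle|+s^2/2$.

The privacy loss $\Lambda=\log(p_Z/p_{Z'})$ therefore satisfies
$$|\Lambda|\le s(5+|X|),\qquad X=s\langle b_j,v\rangle.$$

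**The effect of selecting the cell.** The index $j$ depends on $\pi$, so $X$ need not be Gaussian. Given $\pi$, its density relative to a standard Gaussian $N$ is $w(t)/\mathbb E\,w(N)$, where
$$w(t)=\Pr[\pi\mid s\langle b_j,v\rangle=t].$$
Changing $t$ by $a$ changes every value of $H$ by at most $|a|/s$. Hence $\log w$ is Lipschitz with constant $2\eta/s\le2$, and
$$\frac{w(t)}{\mathbb E\,w(N)}\le\frac{e^{2|t|}}{\mathbb E\,e^{-2|N|}}\le e^{2|t|+2}.$$
It follows that $X$ is sub-Gaussian with a universal constant, and that $\Lambda$ has sub-Gaussian norm at most $Cs$ under $p_Z$.

**Rényi divergences.** Since $\mathbb E\,e^{-\Lambda}=1$ and $s\le1$,
$$\mathbb E\Lambda=\mathbb E[e^{-\Lambda}-1+\Lambda]\le\tfrac12\mathbb E[\Lambda^2e^{|\Lambda|}]\le Cs^2.$$
The sub-Gaussian bound also gives $\log\mathbb E\,e^{t(\Lambda-\mathbb E\Lambda)}\le Cs^2t^2$ for all $t$. Taking $t=\gamma-1$ yields $D_\gamma(p_Z\|p_{Z'})\le Cs^2\gamma$.

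The bound on $|\Lambda|$ holds equally with $b_j'$ in place of $b_j$. The same argument under $p_{Z'}$ then bounds the reverse divergence. $\square$

## B Proofs for Prediction Error

We use the privacy of Stage 1 and the stability of Stage 2. The following lemma combines them through a max-information argument (Dwork et al., 2015).

**Lemma B.1.** *Let $\pi$ take finitely many values and be computed from $m$ i.i.d. records by an algorithm that is $\xi$-DP under replacement. For each fixed $\pi$, let $f_\pi$ be a deterministic function of the records. Suppose that replacing one record changes the loss of $f_\pi$ at every point by at most $\sigma$. Let $D$ be the expected loss of the selected $f_\pi$ on a fresh record, minus its average loss on the sample. Then for $t\ge1$,*
$$\Pr\Big[D>C\big(\sigma t\log(2m)+\sqrt{t/m}\big)\Big]\le e^{m\xi^2/4-t/2}.$$

*Proof.* For fixed $\pi$, let $E_\pi$ be the displayed event. Corollary 8 of Bousquet et al. (2020), on uniformly stable algorithms with losses in $[0,1]$, states that $\Pr[E_\pi]\le e^{-t}$.

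Let $Q_\pi$ be the probability of selecting $\pi$ given the sample. Then $\log Q_\pi$ has bounded differences $\xi$. McDiarmid's moment bound and Jensen's inequality give
$$\mathbb E\,Q_\pi^2\le e^{2\mathbb E\log Q_\pi+m\xi^2/2}\le(\mathbb E\,Q_\pi)^2e^{m\xi^2/2}.$$
By Cauchy–Schwarz, $\mathbb E[Q_\pi\mathbf 1_{E_\pi}]\le(\mathbb E\,Q_\pi)\,e^{m\xi^2/4-t/2}$. Sum over $\pi$. $\square$

*Proof of Theorem 4.5.* It suffices to obtain error $O(\alpha)$ with failure probability $O(\beta)$. Put $m=\lceil\Gamma/\alpha^2\rceil$ and $\kappa_0=\Gamma\log(2m)/\alpha$.

**Parameters.** For a regression loss, run Algorithm 2 with
$$s=\sqrt{\rho/C_0},\qquad\eta=\min(\alpha,s),\qquad\kappa=\kappa_0+1/s.$$

For a general convex loss, first replace $\ell(\theta;z)$ by $\mathbb E\,\ell((1-\alpha)\theta+\alpha\omega;z)$, where $\omega$ has a smooth density supported in $B$. This is again a convex loss. It is within $2\alpha$ of the original and has a Lipschitz gradient. Run Algorithm 1 with the prior of Corollary 4.2 and
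$$\eta=\min(\alpha,\sqrt\rho),\qquad\kappa=\kappa_0+\sqrt{(d\log(1/\alpha)+\Gamma)/\rho},\qquad\lambda=\rho\kappa.$$
Both algorithms are $\rho$-zCDP.

**Empirical error.** By a Chernoff bound, with probability $1-O(\beta)$ every group in the theorem has $n_k\ge nP(G_k)/2\ge m$. For Algorithm 2, apply (4). For Algorithm 1, apply Theorem 4.1 and (3) with $t=\alpha$. In both cases $\mathcal E_k(f)=O(\alpha n_k)$ for these groups. Hoeffding's inequality, applied to the minimizer of each $R_k$, then gives
$$L(f;Z_k)/n_k\le\min_\theta R_k(\theta)+O(\alpha)$$
for all of them, with probability $1-O(\beta)$. It remains to bound $D_k=R_k(f)-L(f;Z_k)/n_k$.

**Generalization for Algorithm 2.** Fix $k$, and condition on which records fall in $G_k$, with $n_k\ge m$. Split these records into blocks of sizes between $m$ and $2m$. For one block, condition also on the noise $b$ and on all records outside the block. The block is then an i.i.d. sample from $P(\cdot\mid G_k)$, and Stage 1 is $2\eta$-DP under replacement.

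For fixed $\pi$, replacing a record changes each $\kappa$-strongly convex objective by a 2-Lipschitz function. So each $\theta_j$ moves by at most $2/\kappa$.

By Lemma B.1, the block's generalization gap exceeds $C\alpha(1+t/\Gamma)$ with probability at most $e^{4\Gamma-t/2}$. Its positive part thus has $L^\Gamma$ norm $O(\alpha)$. Since $D_k$ is a weighted average of the block gaps, Minkowski's inequality gives
$$\|\max(D_k,0)\|_{L^\Gamma}=O(\alpha).\tag{6}$$
By Markov's inequality, $D_k=O(\alpha)$ except with probability $e^{-\Gamma}$. A union bound over $k$ finishes this case.

**Generalization for Algorithm 1.** We represent the samples as stable functions of data-independent noise. In each cell, let $F(\theta)=\lambda(L(\theta;S_j)+\kappa\|\theta\|^2/2)$. Consider the diffusion
$$dX_t=-\nabla F(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=0,$$
with normal reflection at the boundary of $B$. It has a unique pathwise solution (Tanaka, 1979), and its law converges to the distribution proportional to $e^{-F}$ (see Bubeck et al., 2018).

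Replace one record and keep the same Brownian path. Reflection in a convex set does not increase distances, so the two solutions satisfy
$$\tfrac12\,d\|X_t-X_t'\|^2\le\big(-\lambda\kappa\|X_t-X_t'\|^2+2\lambda\|X_t-X_t'\|\big)\,dt.$$
Hence $\|X_t-X_t'\|\le2/\kappa$ at all times.

Use an independent Brownian path for each cell, and stop at time $T$. The preceding argument, with these paths in place of $b$, proves (6) uniformly in $T$. Since $D_k$ is a bounded continuous function of $(\theta_1,\dots,\theta_K)$, the bound passes to the limit $T\to\infty$. We conclude as before. $\square$

## C Analysis of Algorithm 3

*Proof of Theorem 6.1.*

**Privacy.** The objects $f,q,U,V$ are determined by the earlier draws. Each increment of $q(u)$ is at most 1, so $q(u)<25$ throughout every phase.

Fix two neighbors, in either order, that differ in a record $z=(u,y)$. Given the same earlier draws, their distributions for the next draw satisfy $p'/p=e^w/\mathbb E_pe^w$. Here $w(\textit{stop})=0$ and
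$$w(k,\theta)=\pm\eta\,\big(\ell(f(u);z)-\ell(\theta;z)\big)\,\mathbf 1[u\in G_k\cap V].$$
We have $|w|\le\eta$. Since $|c'|\le1$, the value $w^2$ is at most $4\eta^2$ times the increment of $q(u)$ caused by that draw. Along every sequence of draws, therefore,
$$\gamma^2\sum w^2\le100\gamma^2\eta^2J=1.$$

The inequality $e^{a-a^2}\le1+a$ for $a\ge-1/2$, together with Jensen's inequality, gives
$$\mathbb E_p\big[(p'/p)^\gamma e^{-\gamma^2w^2}\big]\le(1+\gamma\,\mathbb E_pw)\,e^{-\gamma\,\mathbb E_pw}\le1.$$
Iterating over the draws shows that the laws $\mathsf P,\mathsf P'$ of the whole sequence satisfy $\mathbb E_{\mathsf P}(\mathsf P'/\mathsf P)^\gamma\le e$. By Markov's inequality,
$$\mathsf P'\big[\mathsf P'/\mathsf P>e^\epsilon\big]\le e^{1-(\gamma-1)\epsilon}=\delta.$$
This implies $(\epsilon,\delta)$-DP.

**Accuracy.** In any step, the probability of drawing a pair with $A<2$ is at most $Ke^{\eta(2-\Delta)}=\beta'$.

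Let $A^*=\max_{k,\theta}A(k,\theta)$. As in (3), the pairs with $A\ge A^*-1$ have measure at least $(2n)^{-d}$. So *stop* has probability at most $\beta'$ whenever $A^*$ exceeds
$$\bar A=\Delta+1+\frac{d\log(2n)+\log(1/\beta')}\eta.$$
There are at most $J(n+1)$ steps. With probability at least $1-\beta$, every update therefore has $A\ge2$, and every stop has $A^*\le\bar A$. Assume this event.

Consider a phase, and let $N=|Z[U]|$. Since $c''\ge1/6$, any two predictions $a,a'\in[-1,1]$ satisfy
$$c\Big(\frac{a+a'}2,y\Big)\le\frac{c(a,y)+c(a',y)}2-\frac{(a-a')^2}{48}.$$
An update thus lowers $L(f;Z[U])$ by at least $A/2$, plus one twelfth of the total increase of $q$ over the records.

This loss lies in $[0,N]$. Hence the phase has at most $N$ updates and ends with *stop*. Also, the values of $q$ at the records sum to at most $12N$, so at most $N/2$ records remain for the next phase. After $J$ phases, none remain.

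Let $V_1,\dots,V_J$ be the sets $V$ at the stopping steps. They partition the records, and $f$ does not change on $V_j$ after phase $j$. For all $k$ and $\theta$,
$$L(f;Z_k)-L(\theta;Z_k)=\sum_{j=1}^J\big(L(f;Z_k[V_j])-L(\theta;Z_k[V_j])\big)\le J\bar A.$$
This is the claimed bound.

**Running time.** It suffices to make each draw with total variation error $O(\xi)$ in time polynomial in $n,d,K$ and $\log(1/\xi)$. We can then take $\xi=\delta\beta/(CJn)$ and halve $\delta$ and $\beta$.

The function $A(k,\cdot)$ is concave, $n$-Lipschitz and bounded by $n$ in absolute value. For $a\in[0,1]$, the density proportional to $e^{a\eta A(k,\cdot)}$ on $B$ can therefore be sampled in time polynomial in $n$, $d$ and the logarithm of the inverse error (Lovász & Vempala, 2006). It remains to choose between *stop* and the indices $k$, whose weights are $M_k=\int e^{\eta A(k,\theta)}d\theta$.

For $i=0,\dots,m-1$, draw independent points $\theta_i$ from the density with $a=i/m$, and put
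$$Y_k=\exp\Big(\frac\eta m\sum_iA(k,\theta_i)\Big).$$
The expectations of the factors telescope, so $\mathbb E\,Y_k=M_k$. We always have $Y_k\le e^{2n}M_k$. By Hoeffding's lemma and inequality, a polynomially large $m$ puts $Y_k$ within a factor 2 of $M_k$, except with probability $\xi e^{-2n}/K$. For *stop*, let $Y$ be its exact weight.

Draw these estimates once. Then repeatedly propose an option with probability proportional to its estimate $Y$, and accept it with probability $\min\{1,Y'/(4Y)\}$, where $Y'$ is a fresh copy. When the first estimates are within a factor 2, truncation at 1 changes each acceptance probability by a relative error of at most $\xi$. Each proposal is accepted with constant probability. After $O(\log(1/\xi))$ proposals, the result has the required distribution up to error $O(\xi)$. $\square$
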